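# THE DUALITY GAP AND THE DISTANCE TO CONCAVE RISK TOLERANCE IN STOCHASTIC LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $u$ be a $C^2$ utility on $[0,1]$ with $u'>0>u''$. Let $\Gamma$ be the supremum of the duality gaps of its linearly constrained certainty equivalent programs with finitely many scenarios. For payoffs in $[a,1-a]$, $a>0$, we show that the certainty equivalent of $u$ is within $K\Gamma^{2/3}$ of that of a utility with concave risk tolerance, where $K$ depends only on $a$. The exponent $2/3$ is best possible. On an interval that contains the lowest payoff $0$, the distance need not tend to zero with $\Gamma$.

**KEY WORDS:** Stochastic Linear Programming, Certainty Equivalent, Duality Gap, Stability, Log-Concavity

## 1. INTRODUCTION

Let $c$ be a random vector on a finite probability space, and let $u$ be a utility function on an interval $I$. Ben-Tal and Teboulle [2] associate with the stochastic objective $c^tx$ the pair of problems

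$$\text{(CE-P)}\qquad \sup\{V(x): Ax\le b,\ x\ge0\},$$

$$\text{(CE-D)}\qquad \inf_{y\ge0}\{b^ty+P_u(y)\},\qquad P_u(y)=\sup_{x\ge0}\{V(x)-y^tAx\}.$$

Here $V(x)=C_u(c^tx)$, where $C_u(\xi)=u^{-1}Eu(\xi)$ is the certainty equivalent, and $P_u$ is called the $u$-penalty. We put $V(x)=-\infty$ if $c^tx$ can fall outside $I$.

This duality rests on [2, Theorem 2.1]: *$V$ is concave for every $c$ if and only if the risk tolerance $T_u=-u'/u''$ is concave.* Such a $u$ is called a CRT-utility. (See also [3], the earlier form in [6, Theorem 106], and [10, Theorem 3.1].)

We ask how far the CRT hypothesis can be relaxed when a small duality gap is acceptable. A utility whose certainty equivalent is close to that of a CRT-utility has small gaps. Our aim is to find the exact extent to which the converse holds.

For a compact interval $I$, let $\mathcal U(I)$ consist of the $u\in C^2(I)$ with $u'>0>u''$. A *lottery in $J$* is a $J$-valued random variable on a finite probability space. For $u\in\mathcal U(I)$ and a compact interval $J\subset I$, define

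$$\Gamma(u)=\sup\{\text{value of (CE-D)}-\text{value of (CE-P)}\},$$

the supremum being over all feasible programs of all sizes, and

$$D_J(u)=\inf_{v\in\mathcal U(J),\ v\text{ CRT}}\ \ \sup_{\xi\text{ lottery in }J}|C_u(\xi)-C_v(\xi)| .$$

Take $I=[0,1]$ and $0<a\le1/4$. We prove the following.

(i) Every $u\in\mathcal U(I)$ satisfies $D_{[a,1-a]}(u)\le K(a)\,\Gamma(u)^{2/3}$. No bound on the risk aversion or on any derivative of $u$ enters the constant.

(ii) There are utilities $u_\eta$, with risk tolerance between $1/4$ and $1$, for which $\Gamma$ has order $\eta^3$ and $D_{[a,1-a]}$ has order $\eta^2$ as $\eta\to0$. Thus the exponent in (i) cannot be improved.

(iii) There are utilities for which $\Gamma\to0$ while $D_{[0,1/2]}$ stays bounded away from zero. Thus the lower margin in (i) cannot be removed.

We do not determine whether the upper margin is needed.

The closest earlier work is that of Páles and Pasteczka [10]. They remove the smoothness assumption from the exact characterization. They also identify the least concave certainty equivalent above a given one, by taking the concave envelope of $T_u$. Distances between two given certainty equivalents are estimated in [11]. The theorems of Hyers and Ulam [7] and Aubin and Ekeland [1] relate lack of concavity to concave approximation and to duality gaps, but their concave approximants need not be certainty equivalents. We know of no earlier bound on $D_J$ in terms of the gap or of the lack of concavity.

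Section 2 gives a one-dimensional formula for $\Gamma$. Section 3 proves a stability theorem for log-concave distributions, from which (i) is derived in Section 4. The examples (ii) and (iii) are in Section 5.

## 2. THE DUALITY GAP: A ONE-DIMENSIONAL FORMULA

Let $u\in\mathcal U[0,1]$, and let $F(\theta)$ be the maximizer of $u(t)-e^{-\theta}t$ over $[0,1]$. Then $F$ is a distribution function with support $[-\log u'(0),-\log u'(1)]$. On the support,

$$u'(F(\theta))=e^{-\theta},\qquad f(\theta):=F'(\theta)=T_u(F(\theta)).\tag{2.1}$$

Conversely, every positive continuous probability density on a compact interval defines a utility through (2.1).

The right derivative of $\log f$ at $\theta$ equals that of $T_u$ at $F(\theta)$ whenever either exists. Hence *$u$ is CRT if and only if $f$ is log-concave*. This change of variables and this equivalence are used by Källblad and Zariphopoulou [8, Proposition 8]. They apply on any payoff interval.

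For a function $g$ on an interval, put

$$\operatorname{dip}g=\sup_{\theta_1\le\theta_2\le\theta_3}\big[\min\{g(\theta_1),g(\theta_3)\}-g(\theta_2)\big].$$

This measures the failure of quasi-concavity, and $|\operatorname{dip}g-\operatorname{dip}h|\le2\sup|g-h|$. For a real random variable $\zeta$ with finitely many values, put

$$N_\zeta(\theta)=E\int_0^\zeta e^{-\beta}F(\theta+\beta)\,d\beta .$$

Finally, let $\Delta(u)$ be the supremum of

$$\lambda C_u(\xi)+(1-\lambda)C_u(\xi')-C_u(\lambda\xi+(1-\lambda)\xi')$$

over $\lambda\in[0,1]$ and lotteries $\xi,\xi'$ in $[0,1]$ on a common space.

**Theorem 2.1.** *For $u\in\mathcal U[0,1]$,*

$$\Gamma(u)=\Delta(u)=\sup_\zeta\operatorname{dip}N_\zeta .\tag{2.2}$$

The point of (2.2) is that $N_\zeta$ is linear in $F$. The reduction to one constraint in the proof is the usual device of quasi-concave programming [9].

**Proof:** Denote the last quantity in (2.2) by $d$. Fix $\zeta$ and put

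$$\xi_\theta=F(\theta+\zeta),\qquad m(\theta)=E(e^{-\zeta}\xi_\theta),\qquad\gamma(\theta)=C_u(\xi_\theta).$$

Since $(u\circ F)'=e^{-\theta}f$, differentiation and integration by parts give

$$u'(\gamma)\gamma'=e^{-\theta}m'\ \text{ a.e.},\qquad N_\zeta'=e^\theta[u(\gamma)-u(F)],\qquad N_\zeta=F-m+N_\zeta'.\tag{2.3}$$

So $N_\zeta=\gamma-m$ on the closed set $Z=\{\gamma=F\}$, which contains all large $|\theta|$. Where $\gamma>F$ we have $u'(\gamma)\le e^{-\theta}$, so both $N_\zeta$ and $\gamma-m$ are nondecreasing there. Where $\gamma<F$, both are nonincreasing.

For either function, take a triple contributing a positive amount to its dip. We can move $\theta_2$ downhill into $Z$, and then $\theta_1,\theta_3$ uphill into $Z$, without changing their order. Hence

$$\operatorname{dip}N_\zeta=\operatorname{dip}(\gamma-m).$$

For $0\le r\le Ee^{-\zeta}$, let $R(r)=\max\{C_u(\xi):E(e^{-\zeta}\xi)\le r\}$. The lottery $\xi_\theta$ maximizes $Eu(\xi)-e^{-\theta}E(e^{-\zeta}\xi)$, so $R(m(\theta))=\gamma(\theta)$. The function $R$ is continuous and strictly increasing, and $m(\theta)$ runs monotonically through its domain. Consequently

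$$\operatorname{dip}N_{\zeta-\log\lambda}=\operatorname{dip}\big(R(r)-\lambda r\big),\qquad\lambda>0 .$$

For a given triple of values of $r$, the best $\lambda$ is the slope of the chord through the outer points. Writing $\hat R$ for the concave envelope of $R$, we obtain

$$d=\sup_{\zeta,r}\,[\hat R(r)-R(r)].\tag{2.4}$$

Convex combinations of maximizers in the definition of $R$ show that $d\le\Delta$. If $c$ is the vector of indicators of the states, then $R(r)$ is the value of a program (CE-P) with one constraint. Its dual value is an infimum of affine majorants of $R$ evaluated at $r$, so it is at least $\hat R(r)$. Thus $d\le\Gamma$.

Conversely, fix a finite probability space and $d'>d$. Any lottery $\xi$ equals $\xi_0$ for the choice $\zeta=-\log u'(\xi)$. By (2.4), $R$ has an affine majorant $l$ with $l(m(0))<C_u(\xi)+d'$. The affine function $\xi'\mapsto l(Ee^{-\zeta}\xi')$ majorizes $C_u$, and it is less than $C_u+d'$ near $\xi$.

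By compactness, there is a minimum $\tilde C$ of finitely many affine functions with $C_u\le\tilde C\le C_u+d'$. This gives $\Delta\le d'$. Programs with objective $\tilde C(c^tx)$ have no gap, by linear programming duality, so $\Gamma\le d'$. □

**Remark 2.1.** The distance $D_J$ can also be read from the penalties. Restrict payoffs to $J$ and let $v$ be CRT. In every program, $|P_u-P_v|\le\sup|C_u-C_v|$. Conversely, take $c$ to be the vector of indicators and let $A^ty$ range over all vectors. Conjugation then recovers from $P_u$ the concave envelope of $C_u$, which is within $\Gamma(u)$ of $C_u$. So the distance defined by penalties lies between $D_J-\Gamma$ and $D_J$, and (i)–(iii) hold for it too.

## 3. APPROXIMATION BY A LOG-CONCAVE DISTRIBUTION

A density is log-concave exactly when its translates have monotone likelihood ratios [12]. For the distribution function $G$, this says that every $G(\cdot+\alpha)-\lambda G$ with $\alpha,\lambda\ge0$ is quasi-concave. We need a stable version of this fact, with the hypothesis

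$$\operatorname{dip}\big(G(\cdot+\alpha)-\lambda G\big)\le(1+\lambda)\varepsilon\qquad\text{for all }\alpha,\lambda\ge0.\tag{3.1}$$

We use the following consequence of Dümbgen, Samworth and Schuhmacher [5, Theorems 2.2 and 2.7].

*Let $Q$ be a continuous distribution function with support $[0,1]$. There is a distribution function $\hat Q$ with the same support and a log-concave density such that $\theta\mapsto\int_0^\theta(Q-\hat Q)$ is nonnegative and vanishes at $1$. On each open interval where this integral is positive, $\log\hat Q'$ is affine.*

Estimating a shape-constrained projection between consecutive knots is familiar from inequalities of Marshall type [4]. Those compare the projection with a given function of the required shape, whereas here no such function is known beforehand.

In this section $K$ denotes positive constants that depend only on $q$ and may change from line to line. We write $X\asymp Y$ for $Y/K\le X\le KY$.

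**Theorem 3.1.** *Let $0<q\le1/8$. Let $G$ be a $C^1$ distribution function, strictly increasing where $0<G<1$, that satisfies (3.1) with $\varepsilon>0$ sufficiently small in terms of $q$. Let $\Lambda$ be the length of $S=G^{-1}[q,1-q]$. Then:*

*(i) For $s\le t$,*

$$G(t)-G(s)\le K\Big(\frac{t-s}\Lambda+\varepsilon\Big),\tag{3.2}$$

*and if $s,t\in S$, also*

$$\frac{t-s}\Lambda\le K\big(G(t)-G(s)+\varepsilon\big).\tag{3.3}$$

*(ii) There is an increasing bijection $\hat G:S\to[q,1-q]$, with positive log-concave derivative in the interior of $S$, such that*

$$|G-\hat G|\le K\varepsilon\ \text{ on }S,\qquad\hat G'\le K/\Lambda .$$

**Proof:** Hypothesis (3.1) is invariant under increasing affine changes of $\theta$, so let $S=[0,1]$.

(i) Put $g_\alpha=G(\cdot+\alpha)-G$. Fix $s\in\mathbb R$ and $t\in S$, and let $\kappa=g_\alpha(s)\in[0,1]$. If $s\le t$, apply (3.1) to $g_\alpha+\kappa G$ at the points $s,t,+\infty$. If $s>t$, apply it to $g_\alpha-\kappa G$ at $-\infty,t,s$. In both cases

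$$g_\alpha(t)\ge q\,g_\alpha(s)-3\varepsilon .\tag{3.4}$$

Integrating over $t\in S$ and using $\int_{\mathbb R}g_\alpha=\alpha$ gives (3.2). For $0<\alpha\le1$, at most $2/\alpha$ intervals of length $\alpha$ cover $S$, so $\sup_sg_\alpha(s)\ge\alpha/4$. Now (3.4) gives (3.3).

(ii) Apply the quoted result to $Q=(G-q)/(1-2q)$ on $S$, and put

$$\hat G=q+(1-2q)\hat Q,\qquad H(\theta)=\int_0^\theta(G-\hat G)\ge0 .$$

A zero of $H$ is an endpoint or an interior minimum, so $G=\hat G$ there. It remains to consider a component of $\{H>0\}$. Translate it to $(0,\ell)$ and subtract a constant from both functions, so that

$$G(0)=\hat G(0)=0,\qquad G(\ell)=\hat G(\ell)=M,\qquad H(0)=H(\ell)=0 .$$

By (i), we can fix $K_1$ so that the increment of $G$ over any subinterval of length at least $K_1\varepsilon/4$ is comparable to that length. If $\ell\le K_1\varepsilon$, then $|G-\hat G|\le M\le K\varepsilon$ on the component. Assume therefore that $\ell>K_1\varepsilon$.

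*Step 1: the shape of $\hat G$.* For $0<\beta\le\ell$ define

$$\Phi_1(\beta)=\int_0^\beta G,\qquad\Phi_2(\beta)=\int_{\ell-\beta}^\ell(M-G),$$

and define $\hat\Phi_1,\hat\Phi_2$ in the same way from $\hat G$. Then

$$\Phi_1-\hat\Phi_1=H(\beta),\qquad\Phi_2-\hat\Phi_2=H(\ell-\beta).\tag{3.5}$$

For $\beta\ge K_1\varepsilon$ we have $\Phi_i\asymp\beta^2$ and $\Phi_i'\asymp\beta$.

On $(0,\ell)$, $\hat G'$ is a multiple of $e^{\sigma\theta}$ for some $\sigma$. A computation gives

$$A_1:=\hat\Phi_1/\hat\Phi_1'=\beta\,\omega(\sigma\beta),\qquad A_2:=\hat\Phi_2/\hat\Phi_2'=\beta-A_1,$$

where $\omega(z)=1/z-1/(e^z-1)$ and $\omega(0)=1/2$. The function $\omega$ is smooth, takes values in $(0,1)$, and tends to $0$ at $+\infty$ and to $1$ at $-\infty$.

At $\beta=\ell$ we have $A_i=\Phi_i/\Phi_i'\asymp\ell$ for $i=1,2$. Hence $|\sigma|\ell\le K$. It follows that $\hat G'\asymp1$ and $A_i\asymp\beta$, and that $\rho=(A_2/A_1)^2$ satisfies $\rho\asymp1$ and $|\rho'|\le K/\ell$.

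*Step 2: a bound for $H$.* Let $K_1\varepsilon\le\beta\le\ell$, $\alpha=\ell-\beta$ and $0\le s\le t\le\beta$, with $t>0$. Apply (3.1) at the points $0,s,t$ with $\lambda=[G(t+\alpha)-G(\alpha)]/G(t)$. After multiplication by $G(t)$ this gives

$$G(t)[G(s+\alpha)-G(\alpha)]\ \ge\ G(s)[G(t+\alpha)-G(\alpha)]-K\varepsilon\beta .\tag{3.6}$$

For $\hat G$ the two products in (3.6) are equal, since $\hat G(s+\alpha)-\hat G(\alpha)=e^{\sigma\alpha}\hat G(s)$.

Set $t=\beta$ in (3.6), integrate over $s\in[0,\beta]$, and divide by $\Phi_1'\Phi_2'$. The result is

$$\Phi_1/\Phi_1'+\Phi_2/\Phi_2'\le\beta+K\varepsilon .\tag{3.7}$$

Let $p_i=\log(\Phi_i/\hat\Phi_i)$. By (3.5), $p_i\ge0$ and $p_i(\ell)=0$. The inequality $z\ge2A_i-A_i^2/z$ for $z>0$ gives

$$\Phi_i/\Phi_i'\ge A_i-A_i^2p_i' .$$

So (3.7) implies $A_1^2p_1'+A_2^2p_2'\ge-K\varepsilon$. The function $p=p_1+\rho p_2$ therefore satisfies

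$$p'\ge-K\varepsilon/\beta^2-Kp/\ell,\qquad p(\ell)=0 .$$

Multiplying by $e^{K\beta/\ell}$ and integrating from $\beta$ to $\ell$ yields $p(\beta)\le K\varepsilon/\beta$. Since $\Phi_i-\hat\Phi_i\le\Phi_ip_i$, we conclude that

$$H(\beta)+H(\ell-\beta)\le K\varepsilon\beta .\tag{3.8}$$

This also holds for $\beta<K_1\varepsilon$, because there $\Phi_i\le K\varepsilon\beta$ by (3.2).

*Step 3: a bound for $G-\hat G$.* Take $\alpha,\beta$ as in Step 2. Let $m_1,m_2$ be the averages of $G$ over $[0,\beta/2]$ and $[\beta/2,\beta]$. Let $m_3,m_4$ be its averages over the translates of these intervals by $\alpha$. Averaging (3.6) over $s\in[0,\beta/2]$ and $t\in[\beta/2,\beta]$ gives

$$G(\alpha)\le m_3-\frac{m_1(m_4-m_3)}{m_2-m_1}+K\varepsilon .\tag{3.9}$$

Here $m_1$, $m_2-m_1$ and $m_4-m_3$ are all comparable to $\beta$, and so are their counterparts for $\hat G$. For $\hat G$, (3.9) is an equality without the error term. By (3.8), each $m_i$ differs from its counterpart by at most $K\varepsilon$. Hence $G(\alpha)\le\hat G(\alpha)+K\varepsilon$. If instead $\ell-\alpha<K_1\varepsilon$, then $G(\alpha)-\hat G(\alpha)\le M-\hat G(\alpha)\le K\varepsilon$.

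We have shown that $G-\hat G\le K\varepsilon$ on $S$. Return to the original normalization. Replacing $G,\hat G$ by $1-G(-\theta)$, $1-\hat G(-\theta)$ preserves (3.1), with $\lambda$ replaced by $1/\lambda$, and turns $H$ into $H(-\theta)$. This gives the opposite inequality.

*Step 4: the bound for $\hat G'$.* The function $\hat T=\hat G'\circ\hat G^{-1}$ is positive and concave on $(q,1-q)$. So it is at least $\frac18\sup\hat T$ on $[1/4,3/4]$. The integral $\int_{1/4}^{3/4}dt/\hat T(t)$ is the length of an interval over which $G$ increases by at least $1/2-K\varepsilon$. By (3.2), this length is at least $1/K$ for small $\varepsilon$. Thus $\sup\hat T\le K$. □

## 4. APPROXIMATION BY A CRT-UTILITY

We apply Theorem 3.1 to a moving average of $F$. With a window of length $\eta$, (3.1) holds with $\varepsilon$ of order $\Gamma/\eta$, while the averaging changes the certainty equivalent only to second order in $\eta$. The exponent $2/3$ comes from balancing these errors.

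**Lemma 4.1.** *Let $u\in\mathcal U[0,1]$, $\Gamma(u)\le\delta$, $\eta>0$ and $\mu=1-e^{-\eta}$. Then*

$$G(\theta)=\frac1\mu\int_0^\eta e^{-\beta}F(\theta+\beta)\,d\beta\tag{4.1}$$

*satisfies (3.1) with $\varepsilon=\delta/\mu$.*

**Proof:** We first note that, for $0\le s\le t$ and $r_1\le r_2$, the function

$$r_1\int_0^se^{-\beta}F(\theta+\beta)\,d\beta+r_2\int_s^te^{-\beta}F(\theta+\beta)\,d\beta$$

has dip at most $(r_2-r_1)e^{-s}\delta$. Indeed, it is monotone unless $r_1<0<r_2$. In that case it equals $(r_2-r_1)e^{-s}N_\zeta(\theta+s)$, where $\zeta=t-s$ with probability $r_2/(r_2-r_1)$ and $\zeta=-s$ otherwise. Theorem 2.1 then applies.

Let $W(\theta)=\int_0^{\alpha+\eta}e^{-\beta}F(\theta+\beta)\,d\beta$. Taking $t=\alpha+\eta$, with $s=\alpha$ and then $s=\eta$, we see that

$$g_1=G(\cdot+\alpha)-\kappa_1W\qquad\text{and}\qquad g_2=\kappa_2W-G$$

have dip at most $\varepsilon$ for all real $\kappa_1,\kappa_2$.

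Fix $\theta_1\le\theta_2\le\theta_3$. If $W(\theta_1)=W(\theta_3)$, then $G$ and $G(\cdot+\alpha)$ are constant on $[\theta_1,\theta_3]$. Otherwise choose $\kappa_i$ so that $g_i(\theta_1)=g_i(\theta_3)$, and write

$$G(\cdot+\alpha)-\lambda G=g_1+\lambda g_2+(\kappa_1-\lambda\kappa_2)W .$$

The last term is monotone, so (3.1) follows. □

**Lemma 4.2.** *Let $J\subset[0,1]$, $v\in\mathcal U(J)$ and $w\in C^1(J)$, with $w'>0$ and $|\log(w'/v')|\le\sigma$. Then, for lotteries in $J$,*

$$|C_w-C_v|\le2\sigma\min\{1,\max T_v\}.$$

**Proof:** Let $\xi$ be nonconstant, with extreme values $t_0<t_1$. On $(t_0,t_1)$ put

$$\psi_v(t)=\log\int_{t_0}^t\Pr(\xi\le s)v'(s)\,ds-\log\int_t^{t_1}\Pr(\xi>s)v'(s)\,ds .$$

The difference of the two integrals is $v(t)-Ev(\xi)$, so $\psi_v$ vanishes at $C_v(\xi)$. Likewise $\psi_w$ vanishes at $C_w(\xi)$, and $|\psi_v-\psi_w|\le2\sigma$.

Almost everywhere, $\psi_v'(t)\ge v'(t)/[v(t_1)-v(t)]$. By concavity, $v(t_1)-v(t)\le v'(t)$. Also

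$$v(t_1)-v(t)=\int_t^{t_1}T_v|v''|\le v'(t)\max T_v .$$

Hence $\psi_v'\ge1/\min\{1,\max T_v\}$, which proves the lemma. □

**Theorem 4.1.** *For $0<a\le1/4$ there is $K(a)$ such that every $u\in\mathcal U[0,1]$ satisfies*

$$D_{[a,1-a]}(u)\le K(a)\,\Gamma(u)^{2/3}.$$

**Proof:** Put $J=[a,1-a]$ and $q=a/2$. Constants now depend only on $a$. It suffices to show that $D_J\le K\delta^{2/3}$ whenever $\delta>\Gamma(u)$. Since $D_J\le1$, we may assume that $\delta$ is small.

Let $\Lambda_0=\log[u'(q)/u'(1-q)]$. If $\Lambda_0\le\delta^{2/3}$, apply Lemma 4.2 with $w=u$, with $v$ a suitable multiple of $-e^{-\delta t}$, and with $\sigma=\Lambda_0+\delta$. This gives the result.

Otherwise put $s=\min\{1,\Lambda_0\}$ and $\eta=\delta^{1/3}s^{2/3}$, and take $G,\mu,\varepsilon$ from Lemma 4.1. Since $\delta/s\le\delta^{1/3}$, both

$$\varepsilon\le2(\delta/s)^{2/3}\qquad\text{and}\qquad\eta/s=(\delta/s)^{1/3}$$

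are small. The function $G$ is $C^1$, and $G'>0$ where $0<G<1$. So Theorem 3.1 applies and provides $\hat G$. From

$$F(\theta)\le G(\theta)\le F(\theta+\eta)\tag{4.2}$$

we get $|\Lambda-\Lambda_0|\le\eta$, and hence $\Lambda\asymp\Lambda_0$.

Define two utilities on $J$ by

$$w(G(\theta))=\frac1\eta\int_0^\eta u(F(\theta+\beta))\,d\beta,\qquad v'(\hat G(\theta))=\frac\mu\eta e^{-\theta}.$$

The first is the utility of a syndicate, in the sense of Wilson [13], formed from differently weighted copies of $u$. The second belongs to $\mathcal U(J)$, is CRT, and has $T_v\le K/\Lambda$.

*Comparison of $w$ with $v$.* Differentiation gives $w'(G(\theta))=(\mu/\eta)e^{-\theta}$. If $t=G(\theta)=\hat G(\hat\theta)\in J$, then $|G(\theta)-G(\hat\theta)|\le K\varepsilon$. By (3.3),

$$|\log(w'(t)/v'(t))|=|\theta-\hat\theta|\le K\varepsilon\Lambda .$$

Lemma 4.2 now gives

$$|C_w-C_v|\le K\varepsilon\min\{\Lambda,1\}\le K\varepsilon s\le K\delta^{2/3}.\tag{4.3}$$

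*Comparison of $w$ with $u$.* Let $t=G(\theta)\in J$. By the definition of $F$,

$$u(F(\theta+\beta))-u(t)\ge e^{-\theta-\beta}[F(\theta+\beta)-t].$$

The right side has integral zero over $[0,\eta]$, so $w(t)\ge u(t)$.

By Jensen's inequality, $w(t)\le u(\bar t)$, where $\bar t=\eta^{-1}\int_0^\eta F(\theta+\beta)\,d\beta$. The probability densities $1/\eta$ and $e^{-\beta}/\mu$ on $[0,\eta]$ are at $L^1$-distance at most $2\eta$. Using (4.2) and (3.2),

$$|\bar t-t|\le2\eta\,[G(\theta+\eta)-G(\theta-\eta)]\le K\eta(\eta/\Lambda+\varepsilon)\le K\delta^{2/3}=:\kappa .$$

We may assume $\kappa\le a$. Then $u(t)\le w(t)\le u(t+\kappa)$ on $J$. For lotteries in $J$ this implies

$$C_u(\xi)-\kappa\le C_w(\xi)\le C_u(\xi+\kappa).$$

Now $\xi$ is a convex combination of $\xi+\kappa$ and $\xi-a$, both lotteries in $[0,1]$, and $\Delta(u)\le\delta$. Therefore

$$C_u(\xi)\ge\frac a{a+\kappa}C_u(\xi+\kappa)-\delta\ge C_u(\xi+\kappa)-\frac\kappa a-\delta .$$

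Thus $|C_u-C_w|\le K\delta^{2/3}$, which together with (4.3) proves the theorem. □

## 5. LOWER BOUNDS: TWO EXAMPLES

In this section $K$ denotes absolute constants. The first example adds a narrow peak at the corner of a log-concave density. The mass of the peak determines the distance to the CRT class, while the corner hides most of its effect on the gap.

For small $\eta>0$ put

$$f_0(\theta)=e^{-|\theta|}\mathbf 1_{[-1,1]}(\theta),\qquad j(\theta)=(\eta-|\theta|)_+,\qquad f=(f_0+j)/M,$$

where $M=2-2/e+\eta^2$. Let $u_\eta\in\mathcal U[0,1]$ correspond to $f$ through (2.1). Its risk tolerance lies between $1/4$ and $1$.

**Theorem 5.1.** *For all sufficiently small $\eta$,*

$$\text{(i)}\quad\Gamma(u_\eta)\le K\eta^3,\qquad\qquad\text{(ii)}\quad D_{[1/4,3/4]}(u_\eta)\ge\eta^2/K .$$

Since $D_J$ increases with $J$, Theorem 4.1 shows that both orders are exact. It also follows that the exponent $2/3$ is optimal for every $a\le1/4$.

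**Proof:** (i) Fix $\zeta$. By (2.3), $N_\zeta$ is nondecreasing on $(-\infty,-1]$ and nonincreasing on $[1,\infty)$. It is therefore enough to bound its dip on $[-1,1]$. There we have

$$MN_\zeta'=f_0\,E(n_\zeta+k_\zeta),$$

where

$$n_z(\theta)=\int_0^ze^{-\beta}\frac{f_0(\theta+\beta)}{f_0(\theta)}\,d\beta,\qquad k_z(\theta)=e^{\theta+|\theta|}[B(\theta+z)-B(\theta)]$$

and $B(\theta)=\int_{-\infty}^\theta e^{-s}j(s)\,ds$. The function $B$ is nondecreasing, varies only on $[-\eta,\eta]$, and satisfies $0\le B\le2\eta^2$.

*The increase of $k_z$.* The factor $e^{\theta+|\theta|}$ is constant for $\theta\le0$, and the bracket is nonpositive for $\theta\ge\eta$. Hence

$$k_z'(\theta)\le K\eta^2\mathbf 1_{[0,\eta]}(\theta)+e^2B'(\theta+z).$$

So for $\theta<\theta'$ in $[-1,1]$,

$$k_z(\theta')-k_z(\theta)\le K\eta^3+15\eta^2\,\mathbf 1\{[\theta,\theta']\text{ meets }[-z-\eta,-z+\eta]\}.\tag{5.1}$$

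*The decrease of $n_z$.* Since $f_0$ is log-concave, $n_z$ is nonincreasing on $[-1,1]$ for either sign of $z$. For $|z|\ge6\eta$, let $I_z$ be the interval of points $\theta$ between $-z$ and $0$ with $\eta\le|\theta+z|\le6\eta$. If $I_z\subset[-1,1]$, direct integration gives, on $I_z$,

$$n_z'(\theta)=\begin{cases}e^{-2|\theta+z|}-1,&z>0,\\-2e^{2\theta}|\theta+z|,&z<0.\end{cases}$$

In both cases $n_z'\le-|\theta+z|$. Thus

$$n_z\text{ decreases by at least }\tfrac{35}2\eta^2\text{ across }I_z.\tag{5.2}$$

*Small values of $z$.* If $|z|<6\eta$, then $|k_z|\le15\eta^2$ and $k_z$ vanishes outside $[-7\eta,7\eta]$. Put $\nu_z=n_z+k_z\mathbf 1\{|z|\ge6\eta\}$, and define $\tilde N$ by

$$M\tilde N'=f_0\,E\nu_\zeta,\qquad\tilde N(-1)=N_\zeta(-1).$$

Then $|\tilde N-N_\zeta|\le K\eta^3$ on $[-1,1]$. It remains to bound the dip of the $C^1$ function $\tilde N$.

*The dip of $\tilde N$.* Take a triple contributing a positive amount. We may assume that $\theta_2$ minimizes $\tilde N$ on $[\theta_1,\theta_3]$, so that $E\nu_\zeta(\theta_2)=0$.

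Suppose first that $\theta_2\ge0$. We claim that for $-1\le\theta<\theta_2$ and every $z$,

$$\nu_z(\theta_2)-\nu_z(\theta)\le K\eta^3+15\eta^2\,\mathbf 1\{|\theta+z|\le6\eta\}.\tag{5.3}$$

By (5.1) and the monotonicity of $n_z$, only one case needs checking: $|z|\ge6\eta$, $|\theta+z|>6\eta$, and $[\theta,\theta_2]$ meets $[-z-\eta,-z+\eta]$. In that case $\theta<-z-6\eta$ and $\theta_2\ge\max\{0,-z-\eta\}$. So $[\theta,\theta_2]$ contains $I_z$, and (5.2) cancels the last term of (5.1). This proves (5.3). Integrating it,

$$M[\tilde N(\theta_1)-\tilde N(\theta_2)]=E\int_{\theta_1}^{\theta_2}f_0(\theta)\,[\nu_\zeta(\theta_2)-\nu_\zeta(\theta)]\,d\theta\le K\eta^3 .$$

Now suppose that $\theta_2<0$. For $\theta_2<\theta\le1$, the right side of (5.3) bounds $\nu_z(\theta)-\nu_z(\theta_2)$. Indeed, in the one case that needs checking, $\theta>-z+6\eta$ and $\theta_2\le\min\{0,-z+\eta\}$, so $[\theta_2,\theta]$ contains $I_z$. Integration gives $\tilde N(\theta_3)-\tilde N(\theta_2)\le K\eta^3$.

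The bounds are uniform in $\zeta$, so (i) follows from Theorem 2.1.

(ii) Write $u=u_\eta$ and $J=[1/4,3/4]$. Let $v\in\mathcal U(J)$ be CRT, with $|C_u-C_v|\le D$ for lotteries in $J$. We may assume $D\le\eta^2$.

Normalize $v$ to agree with $u$ at the endpoints of $J$. Lotteries on these two points give $|u^{-1}-v^{-1}|\le D$ on $u(J)$. Since $u'\le e$, we get $|u-v|\le eD$ on $J$.

The same bound holds for $|u^*-v^*|$, where $v^*(\theta)=\max_{t\in J}[v(t)-e^{-\theta}t]$ and $u^*$ is defined likewise. The maximizer equals $e^\theta(v^*)'$, and its derivative $g$, which is zero outside an interval, is log-concave. For $u$, the corresponding derivative equals $f$ on $(-1/3,1/3)$, because $F$ maps that interval into $J$. Two integrations by parts give, for smooth $\psi$ supported in $(-1/3,1/3)$,

$$\Big|\int\psi\,(f-g)\Big|\le eD\int|(e^\theta\psi')'| .\tag{5.4}$$

Use fixed nonzero $\psi\ge0$ supported in $[-0.3,-0.25]$ and in $[-0.2,-0.15]$, where $Mf=e^\theta$. We find points $s_1,s_2$ in these two intervals with

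$$Me^{-s_1}g(s_1)\ge1-KD,\qquad Me^{-s_2}g(s_2)\le1+KD .$$

The function $Me^{-\theta}g(\theta)$ is log-concave, so it is at most $1+KD$ on $[-0.1,0.1]$. The mirror-image argument gives the same bound for $Me^\theta g(\theta)$. Hence $Mg\le(1+KD)f_0$ on $[-0.1,0.1]$.

Finally, take a fixed $\psi$ supported in $[-0.1,0.1]$, with $0\le\psi\le1$ and $\psi=1$ near $0$. By (5.4),

$$\eta^2=\int\psi\,(Mf-f_0)\le M\int\psi\,(f-g)+KD\le KD .\qquad\square$$

The second example shows that an arbitrarily small duality gap is compatible with a fixed distance from the CRT class, once lotteries may reach the lowest payoff.

Let $h$ be a smooth concave function on $[0,\infty)$ with $h(t)=2t+1$ on $[0,1]$ and $h(t)=t+5/2$ on $[2,\infty)$. Put $U=-1/h$, and let $U_L(t)=U(Lt)$ for $0\le t\le1$. Then $U_L\in\mathcal U[0,1]$.

**Theorem 5.2.** *The utilities $U_L$ satisfy*

$$\Gamma(U_L)\le\frac3{2L},\qquad\liminf_{L\to\infty}D_{[0,1/2]}(U_L)>0 .$$

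**Proof:** The quantity $h(C_U(\xi))$ is the harmonic mean of $h(\xi)$. The harmonic mean is increasing and concave, and $h$ is concave, so $h(C_U(\xi))$ is concave in $\xi$. Since $1\le h(t)-t\le5/2$, the functional $C_U$ violates the concavity inequality by at most $3/2$. Rescaling and Theorem 2.1 give the first assertion.

If the second assertion fails, then after rescaling there are $L\to\infty$ and CRT-utilities $v_L$ on $[0,L]$ with

$$\sup_{\xi\text{ lottery in }[0,L]}|C_U(\xi)-C_{v_L}(\xi)|=o(L).$$

Normalize $v_L$ to agree with $U$ at $L/2$ and $L$. For $t\in[0,3]$, choose the lottery $\xi$ on $\{t,L\}$ with $C_{v_L}(\xi)=L/2$. Then $C_U(\xi)=L/2+o(L)$. Computing $\Pr(\xi=t)$ from each of the two utilities gives

$$\frac{U(L)-U(t)}{U(L)-v_L(t)}=\frac{U(L)-U(C_U(\xi))}{U(L)-U(L/2)}\longrightarrow1,$$

uniformly in $t$.

Hence $v_L\to U$ uniformly on $[0,3]$, and $C_{v_L}\to C_U$ for lotteries in $[0,3]$. So $C_U$ is concave on those lotteries. By the characterization quoted in Section 1, $T_U$ is then concave on $[0,3]$. But $T_U(t)=t/2+1/4$ on $[0,1]$ and $T_U(t)=t/2+5/4$ on $[2,3]$, and no concave function does this. □
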